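\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Bias}{\operatorname{Bias}}

\title{A Short Proof of Bootstrap Validity for One-pass Streaming Function-on-Function Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coefficient surface of a function-on-function regression can be estimated in one pass by averaged stochastic gradient descent. Jiang, Liu and Sang recently established the pointwise validity of an online multiplier bootstrap for this estimator under six regularity assumptions. We give a short, self-contained proof of their theorem that uses only one of these assumptions and part of a second. A telescoping inequality linearizes the original and perturbed estimators together, and a single unconditional application of Lyapunov's theorem then yields bootstrap validity. The argument needs no eigenvalue asymptotics, no higher-order expansion of the recursion and no conditional central limit theorem. Their prediction and estimation rates are recovered from the same representation of the error.
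\end{abstract}

{\small\noindent\textbf{\textit{Keywords---}} Averaged stochastic gradient descent; Functional linear model; Multiplier bootstrap; Streaming data}

\section{Introduction}\label{sec:intro}

Function-on-function regression describes how one random curve depends on another through a bivariate coefficient surface. When the whole sample is available, a reproducing kernel Hilbert space (RKHS) formulation leads to optimal prediction \citep{sun2018} and to confidence regions \citep{dette2024}. When each pair of curves is seen only once, averaged stochastic gradient descent (SGD) takes the place of the penalized fit. Its least-squares theory was developed by \citet{polyak1992}, \citet{bach2013} and \citet{dieuleveut2016}, among others.

For inference in this setting, \citet{fang2018} proposed running randomly weighted copies of the recursion next to the original one. In infinite dimensions, the justification of this bootstrap has relied on detailed spectral information. For nonparametric regression, \citet{liu2023} split the recursion into bias, noise and higher-order parts, which they controlled in the supremum norm under conditions on the eigenvalues and eigenfunctions of the kernel. For scalar-on-function regression, \citet{xie2026} assumed polynomial spectra and a common eigenbasis for the kernel and the predictor covariance. In fixed dimension, \citet{butyrin2026} obtained sharp approximation rates for bounded coefficients and an invertible mean matrix. Most recently, \citet{jiang2026} treated functional responses. Their main result, Theorem~3.6, establishes pointwise bootstrap validity under conditions on the eigenvalues, the slope coefficients, the predictor moments, the spectral scores and the individual variance contributions.

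In this paper, we prove that theorem by an elementary argument, which is simpler in three respects. First, the recursion is not split into auxiliary processes. Its only nonlinear part is a martingale whose variance depends on the \emph{cumulative} prediction error of the iterates, and this quantity telescopes. Second, one operator inequality replaces all spectral calculations. It controls both the martingale and the Lyapunov ratio, so four of the six assumptions can be deleted. Third, we never condition on the data in a limit theorem, and so we need no law of large numbers for the bootstrap variance. To cover all three theorems of \citet{jiang2026}, we also derive their two convergence rates.

The individual tools have a history. The martingale representation of the average goes back to \citet{polyak1992}; see also equation (20) of \citet{butyrin2026}, who likewise bound the weighted recursion under the joint law of data and multipliers. The telescoping inequality is standard for least-squares SGD \citep{bach2013}. Passing from two replicates to a conditional law is an idea of \citet{hoeffding1952}, formulated for the bootstrap by \citet{bucher2019}. Joint limits of original and resampled SGD runs were used in finite dimensions by \citet{lam2026}. Our contribution is to show that these tools suffice for the infinite-dimensional theorem. The proofs of \citet{jiang2026} are in a supplement that we have not seen, so our comparisons with that paper refer to its main text. None of its results is used below.

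Section~\ref{sec:method} recalls the model and the procedure, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion} concludes. Complete proofs follow in the Supplementary Material, whose Section~\ref{sec:proof-main} contains the entire proof of the main theorem.

\section{Methodology}\label{sec:method}

We fix the model in Section~\ref{subsec:model} and describe the estimator and bootstrap of \citet{jiang2026} in Section~\ref{subsec:sgd}.

\subsection{Model and problem setup}\label{subsec:model}

Let $\cT=\cS=[0,1]$, and let $\cH=\cH_{\cT}\otimes\cH_{\cS}$ be the tensor product of two Sobolev RKHSs on $[0,1]$. Its inner product, norm and bounded kernel are denoted by $\langle\cdot,\cdot\rangle$, $\|\cdot\|$ and $K$. With $K_z=K(z,\cdot)$, we have $f(z)=\langle f,K_z\rangle$. The observations are i.i.d.\ pairs $(X_i,Y_i)$ of centered square-integrable curves satisfying
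\[
Y_i=A_i\beta_0+\varepsilon_i,\qquad (A_if)(t)=\int_{\cS}X_i(s)f(t,s)\,ds .
\]
Here $\beta_0\in\cH$, and $\varepsilon_i$ is centered and independent of $X_i$, with $\sigma^2=\E\|\varepsilon_i\|_{L^2}^2<\infty$. Writing $A_i^\dagger$ for the adjoint of $A_i:\cH\to L^2(\cT)$, define
\[
C_i=A_i^\dagger A_i,\qquad \xi_i=A_i^\dagger\varepsilon_i,\qquad V_i=\tr C_i,\qquad \Sigma=\E C_i .
\]
As in \citet{jiang2026}, we assume throughout that $\bar V:=\E V_i=\tr\Sigma<\infty$. The prediction seminorm is $\|f\|_\Sigma^2=\langle f,\Sigma f\rangle=\E\|A_if\|_{L^2}^2$. The nonzero eigenvalues of $\Sigma$ are $\nu_1\ge\nu_2\ge\cdots$, with orthonormal eigenfunctions $\phi_j$.

\subsection{Online estimation and multiplier bootstrap}\label{subsec:sgd}

For a sample size $n$, fix a step size $\gamma=\gamma_n>0$. Let $\omega_1,\omega_2,\ldots$ be bounded, nonnegative i.i.d.\ multipliers that are independent of the data and have mean and variance one. Starting from $\widehat\beta_0=\widehat\beta_0^*=0$, the two recursions are
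\[
\widehat\beta_k=\widehat\beta_{k-1}+\gamma A_k^\dagger(Y_k-A_k\widehat\beta_{k-1}),\qquad
\widehat\beta_k^*=\widehat\beta_{k-1}^*+\gamma\omega_kA_k^\dagger(Y_k-A_k\widehat\beta_{k-1}^*).
\]
Their averages over $k=1,\ldots,n$ are $\bar\beta_n$ and $\bar\beta_n^*$. Independent copies $\{\omega_k^b\}_{k\ge1}$ of the multiplier sequence give replicates $\bar\beta_n^{*,b}$, and $\Prob^*$ denotes probability conditional on the data. The bias and the weight attached to observation $k$ are
\begin{equation}\label{eq:G}
\Bias_n=-\frac1n\sum_{k=1}^n(I-\gamma\Sigma)^k\beta_0,\qquad
G_k=\frac{\gamma}{n}\sum_{i=0}^{n-k}(I-\gamma\Sigma)^i .
\end{equation}

\section{Asymptotic properties}\label{sec:theory}

Section~\ref{subsec:rates} gives the convergence rates, and Section~\ref{subsec:boot} gives the main theorem, which does not depend on them. Assumptions~\ref{a1}--\ref{a4} are those of \citet{jiang2026}, with the same numbering.

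\subsection{Convergence rates for prediction and estimation}\label{subsec:rates}

\begin{assumption}\label{a1}
For some $\alpha>1$ and $0<s_1<s_2$, we have $s_1j^{-\alpha}\le\nu_j\le s_2j^{-\alpha}$ for all $j\ge1$.
\end{assumption}

\begin{assumption}\label{a2}
For some $C_a>0$ and $\tau>\alpha/2+1$, we have $\beta_0=\sum_ja_j\phi_j$ with $|a_j|\le C_aj^{-\tau}$.
\end{assumption}

\begin{assumption}\label{a3}
For some $R>0$, we have $\E(V_1C_1)\preceq R^2\Sigma$.
\end{assumption}

\begin{theorem}[Prediction accuracy]\label{thm:pred}
Under Assumptions~\ref{a1}--\ref{a3}, if $\gamma R^2<1$, $\gamma\nu_1\le1$ and $n\gamma\ge1$, then
\[
\E\|\bar\beta_n-\beta_0\|_\Sigma^2=\cO\Bigl(C_a^2\{(n\gamma)^{-2}+n^{-1}\}+\sigma^2n^{-1}(n\gamma)^{1/\alpha}\Bigr).
\]
\end{theorem}

The remaining results use a kurtosis bound on the predictor.

\begin{assumption}\label{a4}
For some $\kappa\ge1$ and all $u\in\cH_{\cS}$, we have $\E(\int_{\cS}X_1u)^4\le\kappa\{\E(\int_{\cS}X_1u)^2\}^2$.
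\end{assumption}

\begin{theorem}[Estimation accuracy]\label{thm:est}
Let $\widetilde\tau=\min\{\tau,\alpha+1/2\}$. Under Assumptions~\ref{a1}, \ref{a2} and~\ref{a4}, if $\gamma\to0$ and $n\gamma\to\infty$, then
\[
\E\|\bar\beta_n-\beta_0\|^2=\cO\Bigl(C_a^2(n\gamma)^{-(2\widetilde\tau-1)/\alpha}\{\log(en\gamma)\}^{\mathbf 1\{\tau=\alpha+1/2\}}+(C_a^2+\sigma^2)\gamma(n\gamma)^{1/\alpha}\Bigr).
\]
\end{theorem}

\begin{remark}
Since $\|f\|_{L^2}^2\le\sup_zK(z,z)\,\|f\|^2$, the last bound also holds in $L^2(\cT\times\cS)$. Theorems~\ref{thm:pred} and~\ref{thm:est} therefore contain Theorems~3.2 and~3.4 of \citet{jiang2026}.
\end{remark}

\subsection{Pointwise bootstrap validity}\label{subsec:boot}

Fix $z_0\in\cT\times\cS$, and define
\[
\ell_{n,k}=(G_k\xi_k)(z_0),\qquad v_n^2=\sum_{k=1}^n\E\ell_{n,k}^2 .
\]
Apart from Assumption~\ref{a4}, we need only one moment condition on the noise.

\begin{assumption}\label{a5}
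At least one of the following holds.
\begin{itemize}
\item[(a)] For some $\delta,C_\rho>0$ and all $g\in\cH$, we have $\E|\langle\xi_1,g\rangle|^{2+\delta}\le C_\rho(\E\langle\xi_1,g\rangle^2)^{1+\delta/2}$.
\item[(b)] $\E\|\varepsilon_1\|_{L^2}^4<\infty$.
\end{itemize}
\end{assumption}

\begin{theorem}[Bootstrap validity]\label{thm:main}
Under Assumptions~\ref{a4} and~\ref{a5}, if $\gamma_n\to0$ and $n^{-1}+\gamma_n^2=o(v_n^2)$, then
\[
\sup_{x\in\mathbb R}\left|\Prob^*\left(\frac{\bar\beta_n^*(z_0)-\bar\beta_n(z_0)}{v_n}\le x\right)-\Prob\left(\frac{\bar\beta_n(z_0)-\beta_0(z_0)-\Bias_n(z_0)}{v_n}\le x\right)\right|\xrightarrow{\Prob}0 .
\]
The term $\Bias_n(z_0)$ may be dropped whenever it is $o(v_n)$.
\end{theorem}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains Theorem~3.6 of \citet{jiang2026}, which is stated through the scores $U_{kj}=\langle\xi_k,\phi_j\rangle$ and their variances $\rho_j$. By \eqref{eq:noise} below, $\rho_j\le\sigma^2\nu_j$, and $\xi_k$ is almost surely orthogonal to $\ker\Sigma$. Thus $\xi_k=\sum_jU_{kj}\phi_j$, and summing the geometric series in \eqref{eq:G} gives
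\[
\ell_{n,k}=n^{-1}\sum_j\nu_j^{-1}\{1-(1-\gamma\nu_j)^{n+1-k}\}U_{kj}\phi_j(z_0).
\]
This is their definition, so $v_n$ is their normalization. Their Assumption~5 includes the inequality in (a) for every sum $\sum_jb_jU_{1j}$ with $\sum_jb_j^2\rho_j<\infty$. Choosing $b_j=\langle g,\phi_j\rangle$ gives (a). Finally, their step sizes $\gamma_n\asymp n^{-\zeta}$, $0<\zeta<1$, tend to zero, and their condition on $v_n$ is the one above.
\end{remark}

\begin{remark}
We do not use Assumptions~\ref{a1}--\ref{a3}, nor the decay and summability conditions that \citet{jiang2026} place on the scores. Their Assumption~6, that $\max_k\E\ell_{n,k}^2=o(v_n^2)$, turns out to follow from the condition on $v_n$; see \eqref{eq:max}. Alternative (b) removes all conditions on the scores.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Pointwise validity of the online bootstrap in function-on-function regression rests on moment conditions and a lower bound on $v_n$. The spectrum of $\Sigma$ is needed only to evaluate $v_n$ and the bias in particular models. Our argument is asymptotic and concerns a fixed point. It does not provide the simultaneous bands of \citet{liu2023} or the approximation rates of \citet{butyrin2026}, and obtaining these by equally short arguments would be of interest.

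\section*{Supplementary Material}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof-main}

Take $n$ so large that $2\gamma\kappa\bar V\le1$; in particular, $\gamma\nu_1\le1$. Put $K_0=K(z_0,z_0)$. We treat both recursions at once by letting $w_k\equiv1$ or $w_k=\omega_k$, so that $\E w_k=1$ and $\E w_k^2\le2$. The corresponding error $e_k=\widehat\beta_k-\beta_0$ or $e_k=\widehat\beta_k^*-\beta_0$ satisfies
\begin{equation}\label{eq:rec}
e_k=e_{k-1}+\gamma w_k(\xi_k-C_ke_{k-1}),\qquad e_0=-\beta_0 .
\end{equation}
Expectations are over both data and multipliers. The variables $X_k$, $\varepsilon_k$, $w_k$ and $e_{k-1}$ are independent.

\paragraph{Step 1: one observation.}
Let $f,g\in\cH$ be deterministic. Since $|\langle\xi_1,g\rangle|\le\|\varepsilon_1\|_{L^2}\|A_1g\|_{L^2}$, independence gives the first inequality in
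\begin{equation}\label{eq:noise}
\E\langle\xi_1,g\rangle^2\le\sigma^2\|g\|_\Sigma^2,\qquad \E\|\xi_1\|^2\le\sigma^2\bar V .
\end{equation}
The second follows by summing over $g$ in an orthonormal basis. Next, the Cauchy--Schwarz inequality and Assumption~\ref{a4}, applied to the sections $f(t,\cdot)\in\cH_{\cS}$, give
\begin{equation}\label{eq:four}
\E\|A_1f\|_{L^2}^4=\iint\E\{(A_1f)(t)^2(A_1f)(t')^2\}\,dt\,dt'\le\kappa\|f\|_\Sigma^4 .
\end{equation}
Since $|\langle C_1f,g\rangle|\le\|A_1f\|_{L^2}\|A_1g\|_{L^2}$, it follows in the same way that
\begin{equation}\label{eq:design}
\E\langle C_1f,g\rangle^2\le\kappa\|f\|_\Sigma^2\|g\|_\Sigma^2,\qquad \E\|C_1f\|^2\le\kappa\bar V\|f\|_\Sigma^2 .
\end{equation}

\paragraph{Step 2: telescoping.}
Take squared norms in \eqref{eq:rec}. The terms linear in $\xi_k$ have mean zero, so \eqref{eq:noise} and \eqref{eq:design} yield
\begin{align*}
\E\|e_k\|^2&\le\E\|e_{k-1}\|^2-2\gamma\E\|e_{k-1}\|_\Sigma^2+2\gamma^2\bar V\bigl(\sigma^2+\kappa\E\|e_{k-1}\|_\Sigma^2\bigr)\\
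&\le\E\|e_{k-1}\|^2-\gamma\E\|e_{k-1}\|_\Sigma^2+2\gamma^2\sigma^2\bar V .
\end{align*}
Thus all second moments are finite, and summing over $k$ gives
\begin{equation}\label{eq:energy}
\gamma\sum_{k=1}^n\E\|e_{k-1}\|_\Sigma^2\le\|\beta_0\|^2+2n\gamma^2\sigma^2\bar V .
\end{equation}

\paragraph{Step 3: linearization.}
Set $d_k=(\Sigma-w_kC_k)e_{k-1}$, which is a martingale difference. Then \eqref{eq:rec} reads $e_k=(I-\gamma\Sigma)e_{k-1}+\gamma(w_k\xi_k+d_k)$. Iterating and averaging, we obtain
\begin{equation}\label{eq:identity}
\bar e_n:=\frac1n\sum_{k=1}^ne_k=\Bias_n+\sum_{k=1}^nG_k(w_k\xi_k+d_k).
\end{equation}
Because $0\preceq I-\gamma\Sigma\preceq I$, the self-adjoint operators $G_k$ and $\Sigma G_k=n^{-1}\{I-(I-\gamma\Sigma)^{n+1-k}\}$ have norms at most $\gamma$ and $n^{-1}$, respectively. Hence
\begin{equation}\label{eq:key}
\|G_kf\|_\Sigma^2=\langle G_kf,\Sigma G_kf\rangle\le\frac{\gamma}{n}\|f\|^2\qquad(f\in\cH).
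\end{equation}
Put $g_k=G_kK_{z_0}$, so that $\|g_k\|_\Sigma^2\le K_0\gamma/n$ and $\ell_{n,k}=\langle\xi_k,g_k\rangle$. Evaluating \eqref{eq:identity} at $z_0$ gives
\begin{equation}\label{eq:linear}
\bar e_n(z_0)-\Bias_n(z_0)=\sum_{k=1}^nw_k\ell_{n,k}+r_n,\qquad r_n=\sum_{k=1}^n\langle d_k,g_k\rangle .
\end{equation}
The summands of $r_n$ are orthogonal, and the $k$th is the conditional centering of $-w_k\langle C_ke_{k-1},g_k\rangle$. Therefore, by \eqref{eq:design} and \eqref{eq:energy},
\begin{equation}\label{eq:rem}
\E r_n^2\le2\kappa K_0\frac{\gamma}{n}\sum_{k=1}^n\E\|e_{k-1}\|_\Sigma^2\le2\kappa K_0\Bigl(\frac{\|\beta_0\|^2}{n}+2\sigma^2\bar V\gamma^2\Bigr)=o(v_n^2).
\end{equation}

\paragraph{Step 4: one central limit theorem.}
By \eqref{eq:noise},
\begin{equation}\label{eq:max}
\max_k\E\ell_{n,k}^2\le\sigma^2K_0\gamma/n=o(v_n^2).
\end{equation}
Under Assumption~\ref{a5}(a), this gives $\sum_k\E|\ell_{n,k}|^{2+\delta}\le C_\rho v_n^2\max_k(\E\ell_{n,k}^2)^{\delta/2}=o(v_n^{2+\delta})$. Under (b), independence and \eqref{eq:four} give instead $\sum_k\E\ell_{n,k}^4\le\kappa K_0^2\,\E\|\varepsilon_1\|_{L^2}^4\,\gamma^2n^{-1}=o(v_n^4)$. In either case,
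\begin{equation}\label{eq:lyap}
\sum_{k=1}^n\E|\ell_{n,k}/v_n|^p\to0\quad\text{for some }p>2 .
\end{equation}
Now consider the original statistic and two bootstrap replicates,
\[
T_n^0=\frac{\bar\beta_n(z_0)-\beta_0(z_0)-\Bias_n(z_0)}{v_n},\qquad T_n^b=\frac{\bar\beta_n^{*,b}(z_0)-\bar\beta_n(z_0)}{v_n}\quad(b=1,2).
\]
For any unit vector $(c_0,c_1,c_2)$, \eqref{eq:linear} and \eqref{eq:rem} show that
\[
\sum_{b=0}^2c_bT_n^b=\sum_{k=1}^n\frac{W_k\ell_{n,k}}{v_n}+o_{\Prob}(1),\qquad W_k=c_0+c_1(\omega_k^1-1)+c_2(\omega_k^2-1).
\]
The $W_k$ are i.i.d., bounded and independent of the data, with $\E W_k^2=1$. So the summands on the right are independent and centered, their variances add to one, and by \eqref{eq:lyap} the sum of their $p$th absolute moments tends to zero. These are the hypotheses of Lyapunov's theorem \citep[Theorem~27.3]{billingsley1995}, so the sum converges in law to $N(0,1)$. By the Cram\'er--Wold device, $(T_n^0,T_n^1,T_n^2)$ converges in law to $N(0,I_3)$.

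\paragraph{Step 5: the conditional law.}
We use the device of \citet{hoeffding1952}. Let $F_n^*(x)=\Prob^*(T_n^1\le x)$, and let $\Phi$ be the standard normal distribution function. Given the data, $T_n^1$ and $T_n^2$ are i.i.d. Hence, for each $x$, Step~4 gives
\[
\E\{F_n^*(x)-\Phi(x)\}^2=\Prob(T_n^1\le x,\,T_n^2\le x)-2\Phi(x)\Prob(T_n^1\le x)+\Phi(x)^2\to0 .
\]
By monotonicity, every distribution function $F$ satisfies, for each integer $M\ge2$,
\[
\sup_x|F(x)-\Phi(x)|\le M^{-1}+\max_{1\le j<M}|F(x_j)-\Phi(x_j)|,\qquad x_j=\Phi^{-1}(j/M).
\]
Consequently, $F_n^*\to\Phi$ uniformly in probability, and the distribution function of $T_n^0$ converges uniformly to $\Phi$. The triangle inequality proves the theorem. If $\Bias_n(z_0)=o(v_n)$, omitting it changes $T_n^0$ by $o(1)$ and leaves its limit unchanged. \qed

\section{Proofs of Theorems~\ref{thm:pred} and~\ref{thm:est}}\label{sec:proof-rates}

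Take $w_k\equiv1$ and $J=(n\gamma)^{1/\alpha}\ge1$. Inequalities \eqref{eq:noise} and \eqref{eq:key} and identity \eqref{eq:identity} require at most $\gamma\nu_1\le1$. The terms of \eqref{eq:identity} are orthogonal in mean square, for both $\|\cdot\|$ and $\|\cdot\|_\Sigma$, so we bound them separately.

For the bias, a geometric series gives $|\langle\Bias_n,\phi_j\rangle|\le|a_j|\min\{1,(n\gamma\nu_j)^{-1}\}$. Assumptions~\ref{a1} and~\ref{a2} then imply
\begin{align}
\|\Bias_n\|_\Sigma^2&\le(n\gamma)^{-2}\sum_ja_j^2/\nu_j=\cO\{C_a^2(n\gamma)^{-2}\},\label{eq:bias1}\\
\|\Bias_n\|^2&\le C_a^2\Bigl(s_1^{-2}J^{-2\alpha}\sum_{j\le J}j^{2\alpha-2\tau}+\sum_{j>J}j^{-2\tau}\Bigr)=\cO\bigl(C_a^2J^{1-2\widetilde\tau}\{\log(eJ)\}^{\mathbf 1\{\tau=\alpha+1/2\}}\bigr).\label{eq:bias2}
\end{align}
For the other terms, let $N=\sum_j\min\{1,n\gamma\nu_j\}$, which is $\cO(J)$ by Assumption~\ref{a1}. The eigenvalue of $\Sigma G_k$ at $\phi_j$ is at most $n^{-1}\min\{1,n\gamma\nu_j\}$, so $\tr(\Sigma G_k)\le N/n$. If a random element $Z$ satisfies $\E\langle Z,g\rangle^2\le c\|g\|_\Sigma^2$ for all $g\in\cH$, Parseval's identity therefore gives
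\begin{equation}\label{eq:trace}
\E\|G_kZ\|^2\le c\tr(\Sigma G_k^2)\le\frac{c\gamma N}{n},\qquad \E\|G_kZ\|_\Sigma^2\le c\tr(\Sigma^2G_k^2)\le\frac{cN}{n^2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Since $C_1^2\preceq V_1C_1$ and $\gamma R^2<1$, Assumption~\ref{a3} gives
\begin{equation}\label{eq:contract}
\E\|C_1g\|^2\le R^2\|g\|_\Sigma^2,\qquad \E\|(I-\gamma C_1)g\|^2\le\|g\|^2-\gamma\|g\|_\Sigma^2 .
\end{equation}
Write $e_k=p_k+u_k$, where $p_k=(I-\gamma C_k)p_{k-1}$ starts from $-\beta_0$ and $u_k=(I-\gamma C_k)u_{k-1}+\gamma\xi_k$ starts from zero. Telescoping \eqref{eq:contract} gives $\gamma\sum_k\E\|p_{k-1}\|_\Sigma^2\le\|\beta_0\|^2$.

For $u_k$, we use a covariance bound of the kind found in \citet{jain2017} and \citet[Lemma~B.2]{kahale2024}: $\E\langle u_k,g\rangle^2\le\gamma\sigma^2\|g\|^2$ for all $g$. This holds at $k=0$. If it holds at $k-1$, then conditioning on $X_k$ and using \eqref{eq:noise} and \eqref{eq:contract} gives
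\[
\E\langle u_k,g\rangle^2\le\gamma\sigma^2\E\|(I-\gamma C_k)g\|^2+\gamma^2\sigma^2\|g\|_\Sigma^2\le\gamma\sigma^2\|g\|^2 .
\]
It follows that $\E\langle C_ku_{k-1},g\rangle^2\le\gamma\sigma^2\E\|C_kg\|^2\le\sigma^2\|g\|_\Sigma^2$.

Now $\xi_k+d_k$ is the conditional centering of $\xi_k-C_ku_{k-1}-C_kp_{k-1}$. Apply \eqref{eq:trace} with $c=\sigma^2$ to the first two terms, and \eqref{eq:key} and \eqref{eq:contract} to the third. This yields
\[
\sum_{k=1}^n\E\|G_k(\xi_k+d_k)\|_\Sigma^2\le\frac{6\sigma^2N}{n}+\frac{3R^2\gamma}{n}\sum_{k=1}^n\E\|p_{k-1}\|_\Sigma^2\le\frac{6\sigma^2N+3R^2\|\beta_0\|^2}{n}.
\]
Adding \eqref{eq:bias1} and using $\|\beta_0\|^2=\cO(C_a^2)$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
For large $n$, we have $2\gamma\kappa\bar V\le1$, so \eqref{eq:energy} applies. The variables $\xi_k$ and $d_k$ are uncorrelated. By \eqref{eq:noise} and \eqref{eq:design}, we may therefore use \eqref{eq:trace} with $Z=\xi_k+d_k$ and $c=\sigma^2+\kappa\E\|e_{k-1}\|_\Sigma^2$. Summing over $k$ gives
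\[
\sum_{k=1}^n\E\|G_k(\xi_k+d_k)\|^2\le\gamma N\Bigl(\sigma^2+\frac{\kappa\|\beta_0\|^2}{n\gamma}+2\kappa\gamma\sigma^2\bar V\Bigr)=\cO\{(C_a^2+\sigma^2)\gamma J\}.
\]
Adding \eqref{eq:bias2} completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bach and Moulines(2013)]{bach2013}
Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. {\em Advances in Neural Information Processing Systems}, {\bf 26}.

\bibitem[Billingsley(1995)]{billingsley1995}
Billingsley, P. (1995). {\em Probability and Measure}, 3rd edition. Wiley, New York.

\bibitem[B\"ucher and Kojadinovic(2019)]{bucher2019}
B\"ucher, A. and Kojadinovic, I. (2019). A note on conditional versus joint unconditional weak convergence in bootstrap consistency results. {\em Journal of Theoretical Probability}, {\bf 32}, 1145--1165.

\bibitem[Butyrin et~al.(2026)]{butyrin2026}
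Butyrin, B., Moulines, E., Naumov, A., and Samsonov, S. (2026). Sharp Gaussian approximation for Polyak--Ruppert averaged linear stochastic approximation. arXiv:2611.15442.

\bibitem[Dette and Tang(2024)]{dette2024}
Dette, H. and Tang, J. (2024). Statistical inference for function-on-function linear regression. {\em Bernoulli}, {\bf 30}(1), 304--331.

\bibitem[Dieuleveut and Bach(2016)]{dieuleveut2016}
Dieuleveut, A. and Bach, F. (2016). Nonparametric stochastic approximation with large step-sizes. {\em The Annals of Statistics}, {\bf 44}(4), 1363--1399.

\bibitem[Fang et~al.(2018)]{fang2018}
Fang, Y., Xu, J., and Yang, L. (2018). Online bootstrap confidence intervals for the stochastic gradient descent estimator. {\em Journal of Machine Learning Research}, {\bf 19}(78), 1--21.

\bibitem[Hoeffding(1952)]{hoeffding1952}
Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. {\em The Annals of Mathematical Statistics}, {\bf 23}(2), 169--192.

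\bibitem[Jain et~al.(2017)]{jain2017}
Jain, P., Kakade, S.~M., Kidambi, R., Netrapalli, P., Pillutla, V.~K., and Sidford, A. (2017). A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430.

\bibitem[Jiang et~al.(2026)]{jiang2026}
Jiang, S., Liu, X., and Sang, P. (2026). Estimation and inference for one-pass streaming function-on-function regression. arXiv:2610.37189.

\bibitem[Kahal\'e(2024)]{kahale2024}
Kahal\'e, N. (2024). Unbiased least squares regression via averaged stochastic gradient descent. arXiv:2406.18623.

\bibitem[Lam and Wang(2026)]{lam2026}
Lam, H. and Wang, Z. (2026). Cheap bootstrap for fast uncertainty quantification of stochastic gradient descent. {\em Journal of Machine Learning Research}, {\bf 27}. arXiv:2310.11065.

\bibitem[Liu et~al.(2023)]{liu2023}
Liu, M., Shang, Z., and Yang, Y. (2023). Scalable statistical inference in non-parametric least squares. arXiv:2310.00881.

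\bibitem[Polyak and Juditsky(1992)]{polyak1992}
Polyak, B.~T. and Juditsky, A.~B. (1992). Acceleration of stochastic approximation by averaging. {\em SIAM Journal on Control and Optimization}, {\bf 30}(4), 838--855.

\bibitem[Sun et~al.(2018)]{sun2018}
Sun, X., Du, P., Wang, X., and Ma, P. (2018). Optimal penalized function-on-function regression under a reproducing kernel Hilbert space framework. {\em Journal of the American Statistical Association}, {\bf 113}(524), 1601--1611.

\bibitem[Xie et~al.(2026)]{xie2026}
Xie, J., Shi, E., Sang, P., Shang, Z., Jiang, B., and Kong, L. (2026). Scalable inference in functional linear regression with streaming data. {\em The Annals of Statistics}, {\bf 54}(1), 120--145. Our description follows arXiv:2302.02457.

\end{thebibliography}
\end{document}
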